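# Sharp Allocation Rules for Observational Longitudinal Studies with Decaying Correlation and Dropout

Claude

*Autonomous unpublished manuscript*

## Summary

This paper studies how a fixed budget should be divided between participants ($N$) and repeated measures ($r$) when two exposure groups are compared over time. Basagaña and Spiegelman (2022) gave exact rules under compound symmetry and random slopes, explored damped exponential correlation by grid search, and left dropout open. We replace the parametric covariances by shape conditions and allow dropout. For a constant group difference and a fixed interval between visits, we find the optimal $r$ for every completely monotone correlation and prove that slower decay never increases it. For a difference in slopes and a fixed follow-up period, their rule that two visits suffice when the first costs at most five times a later one holds for every concave variogram, with or without random slopes. If a fraction $q$ of participants completes the study and within-subject changes are analyzed, the best constant for this class is exactly $\min\{5q,\,q^2/(1-q)\}$. Exact thresholds are also derived for varying age at entry and for unequally spaced visits.

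## 1 Introduction

The choice between recruiting more participants and measuring each one more often has been studied under several covariance models (Cochran 1977, Snijders & Bosker 1993, Raudenbush 1997, Galbraith & Marschner 2002, Winkens et al. 2006, Zhang & Ahn 2011). Winkens et al. (2005) computed optimal visit times for small numbers of visits and found that they depend strongly on the covariance. Barrera-Gómez et al. (2013) treated time-varying exposures under damped exponential (DEX) correlation, with approximate formulas under compound symmetry (CS). All of these results require a parametric covariance, which is seldom known when a study is planned.

The closest work is Basagaña and Spiegelman (2022), referred to below as BS. They considered a constant mean difference (CMD) and linearly divergent differences (LDD), with a first visit $\kappa$ times as expensive as a later one. When all participants enter at the same time and none drops out, their allocation rules under CS are as follows.

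- Under CMD, the optimal $r$ follows the classical formula $\sqrt{(\kappa-1)(1-\rho)/\rho}-1$.
- Under LDD with a fixed interval between visits, $r$ should be as large as possible.
- Under LDD with a fixed follow-up period, a value $r>1$ improves on $r=1$ only if $\kappa>5$ and $r>2(\kappa+1)/(\kappa-5)$. They proved this for random intercepts and slopes (RS) as well.

Their findings for DEX and for varying age at entry come from grid searches, and they list the effect of dropout as an open problem.

Here we prove allocation rules for infinite-dimensional classes of covariances that contain CS and DEX. There are two main results. The first (Theorem 1) is a comparison theorem for CMD: when correlation decays more slowly, every additional visit brings a smaller relative gain. It proves the dependence of the optimal $r$ on both DEX parameters that BS observed at a fixed interval. The second (Theorem 4) shows that the constant five depends only on the shape of the variogram, and gives its exact replacement under dropout.

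Section 2 sets out the models, costs and covariance classes. Section 3 states the allocation rules, first for a fixed interval, then for a fixed follow-up period, and then for unequal spacing. Section 4 applies them to the lung function example of BS, and section 5 discusses their limits. Proofs are in the Appendix.

## 2 Notation and Preliminary Results

We follow the notation of BS. Participant $i$ has a binary exposure $k_i$ with prevalence $p_e$ and is scheduled at times $t_{ij}=t_{i0}+js$, $j=0,\dots,r$. The follow-up period is $\tau=rs$. The entry time has variance $V(t_0)$, the same variance in both groups, and correlation $\rho_{e,t_0}$ with exposure. The mean response is

$$
\beta_0+\beta_1t_{ij}+\beta_2k_i\quad\text{(CMD)},\qquad
\gamma_0+\gamma_1t_{ij}+\gamma_2k_i+\gamma_3k_it_{ij}\quad\text{(LDD)}.
$$

The parameter of interest, $\beta_2$ or $\gamma_3$, is estimated by generalized least squares.

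**Covariance.** The residual process $e(t)$ has variogram $g(h)=\frac12\mathrm{Var}\{e(t+h)-e(t)\}$, which does not depend on $t$ and is positive for $h>0$. If $e$ is stationary, we scale it to unit variance and write $R=1-g$ for its correlation function. A jump of $g$ at zero represents measurement error and is always allowed. We use two shape conditions.

1. The variogram is *concave* if it is concave and nondecreasing for $h\ge0$. For a stationary process this says that $R$ is convex and nonincreasing.
2. The correlation is *completely monotone* if $R_h:=R(hs)=\int_{[0,1]}z^h\,d\mu(z)$ for $h=0,1,\dots$, where $\mu$ is a probability measure, $0^0=1$ and $0<R_1<1$.

The DEX correlation is $R(h)=\rho^{h^\theta}$ for $h>0$, with $0<\rho<1$ and $0\le\theta\le1$ (Muñoz et al. 1992). It reduces to CS at $\theta=0$ and to AR(1) at $\theta=1$. It satisfies both conditions, because for $0<\theta<1$ it is the Laplace transform of a positive stable law (Feller 1971, section XIII.6). Both conditions are preserved when independent components are added.

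**Information.** For $m+1$ visits at spacing $s$, define

$$
\frac1{M(m;s)}=\min_{\sum w_j=1}\mathrm{Var}\sum_{j=0}^m w_je(js),\qquad
\frac1{S(m;s)}=\min_{\sum w_j=0,\ \sum w_jjs=1}\mathrm{Var}\sum_{j=0}^m w_je(js),
$$

with $S(0;s)=0$. These are one participant's information about a level and about a slope. We omit $s$ when it is fixed.

**Dropout and cost.** Each participant has a dropout time that is independent of exposure, entry time and residuals, and whose distribution does not depend on the schedule. Let $K\in\{0,\dots,r\}$ index the last visit attended, and let $q_j=P(K\ge j)>0$. The first visit costs $c_1$ and each later visit attended costs $c_1/\kappa$, where $\kappa>0$. The expected cost is therefore $Nc_1(\kappa+\mathbb EK)/\kappa$.

The asymptotic variance of the estimator is $1/\{Np_e(1-p_e)I(r)\}$, where $I(r)$ is as follows.

- Under CMD we assume that exposure and entry time are uncorrelated. The regressor $k_i-p_e$ is then orthogonal to the others in the expected information matrix, so $I(r)=\mathbb E\,M(K;s)$.
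- Under LDD, unless stated otherwise, the analysis uses the changes between visits (model (2.10) of BS). Each group slope is then a precision-weighted mean of individual slopes, so $I(r)=\mathbb E\,S(K;s)$.
- For the full LDD model with stationary residuals and no dropout, formula (3.4) of BS reads

$$
I(r)=S(r;s)+V^*M(r;s),\qquad V^*=(1-\rho_{e,t_0}^2)V(t_0).\tag{2.1}
$$

The two LDD analyses coincide when $V(t_0)=0$ and there is no dropout.

As in BS, $N$ is treated as continuous. Maximizing power at a given cost and minimizing cost at a given power then both amount to maximizing

$$
\mathrm{Eff}(r)=\frac{I(r)}{\kappa+q_1+\dots+q_r},\tag{2.2}
$$

over $r\ge0$ for CMD and $r\ge1$ for LDD. We write $r_{opt}$ for the smallest maximizer, and $r_{opt}=\infty$ if (2.2) is strictly increasing.

## 3 Optimal Allocation

Table 1 compares the main results with those of BS.

**Table 1.** Scope of the allocation rules.

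| Problem | Exact rule in BS (no dropout) | This paper |
|---|---|---|
| CMD, fixed $s$ | CS | Completely monotone correlation, any dropout |
| LDD, fixed $s$ | $r_{opt}=\infty$ under CS | Same for every concave variogram, any dropout |
| LDD, fixed $\tau$ | Threshold 5 under CS and RS | Threshold $\min\{5q,q^2/(1-q)\}$ for concave variograms plus random slopes |
| LDD, fixed $\tau$, $V(t_0)>0$ | Grid search only | Threshold (3.5) |
| LDD, unequal spacing | Not considered | Threshold (3.6) |

### 3.1 Fixed frequency of measurement, $s$

#### 3.1.1 CMD

Let $\phi_1,\phi_2,\dots$ be the partial autocorrelations of the sequence $R_h$, and put

$$
d_0=1,\qquad d_j=\prod_{i=1}^j\frac{1-\phi_i}{1+\phi_i},\qquad
\kappa_r=1+\sum_{j=0}^rq_j\Big(\frac{d_j}{d_{r+1}}-1\Big).\tag{3.1}
$$

We say that $\tilde R$ *decays more slowly* than $R$ if $\tilde R_h/R_h$ is nondecreasing in $h\ge0$.

**Theorem 1.** *Let $R$ be completely monotone, with any dropout distribution.*

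*(a) We have $\kappa_0\le\kappa_1\le\cdots$ and $r_{opt}=\min\{r:\kappa\le\kappa_r\}$, where $\min\emptyset=\infty$. Lowering the retention probabilities $q_j$ never lowers $r_{opt}$.*

*(b) If $\tilde R$ is completely monotone and decays more slowly than $R$, then for all $r\ge0$*

$$
\frac{\tilde M(r+1)}{\tilde M(r)}\le\frac{M(r+1)}{M(r)}\qquad\text{and}\qquad\tilde\kappa_r\ge\kappa_r.\tag{3.2}
$$

*Hence $\tilde r_{opt}\le r_{opt}$ for every $\kappa$.*

*(c) If $\sum hR_h<\infty$, then $r_{opt}=\infty$ whenever*

$$
\kappa>\frac{1+6\sum_{h\ge1}hR_h}{1+2\sum_{h\ge1}R_h}.
$$

The proof is in Appendix A.2. Under CS without dropout, $\kappa_r=1+(r+1)(r+2)\rho/(1-\rho)$, which is the integer form of the square root rule. CS with $\rho=R_1$ decays more slowly than $R$, so this rule is a lower bound on $r_{opt}$ throughout the class. By (c), it can be a very poor approximation: under DEX with any $\theta>0$, $r_{opt}$ becomes infinite at a finite cost ratio.

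**Corollary.** *Under DEX, with any dropout distribution, $r_{opt}$ is nonincreasing in $\rho$. It is nondecreasing in $\theta$ for all $\kappa$ if and only if $s\ge1$.*

To see this, note that $R_1=\rho^{s^\theta}$ and $R_{h+1}/R_h=\rho^{(hs+s)^\theta-(hs)^\theta}$ for $h\ge1$. These quantities are nondecreasing in $\rho$. For $s\ge1$ they are nonincreasing in $\theta$, because $y^\theta\log y$ is nonnegative and increasing for $y\ge1$. Part (b) then applies. For $s<1$, the threshold $\kappa_0=(1+R_1)/(1-R_1)$ increases strictly with $\theta$, so $r_{opt}$ can fall to zero. The corollary proves the grid search findings in Table 2 of BS for DEX at fixed $s$ and $V(t_0)=0$, and identifies the restriction they need.

Complete monotonicity cannot be weakened to convexity in (b). The convex sequence $(1,0.5,0.05)$ decays more slowly than $(1,0.4,0.04)$, but their values of $M(2)/M(1)$ are $63/44$ and $7/5$, in the wrong order.

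#### 3.1.2 LDD

**Theorem 2.** *If the variogram is concave, then $S(r)-S(r-1)$ is positive and nondecreasing in $r$. Consequently $r_{opt}=\infty$ for every $\kappa$ and every dropout distribution.*

The longest feasible follow-up is thus always best (Appendix A.3). This includes DEX, for which BS checked the conclusion on a grid with $r\le15$.

### 3.2 Fixed follow-up period, $\tau$

Now $s=\tau/r$. For stationary residuals we write $\rho_\tau=R(\tau)$ and assume $\rho_\tau\ge0$.

#### 3.2.1 CMD

**Theorem 3.** *If $R$ is convex and nonincreasing, then*

$$
M(r;\tau/r)\le\frac{r+1}{1+r\rho_\tau}\qquad(r\ge1),\tag{3.3}
$$

*with equality for $r=1$ and under CS. Without dropout, $r_{opt}=0$ if and only if $\kappa\le\frac{1+\rho_\tau}{1-\rho_\tau}$, and $r_{opt}=1$ whenever $\frac{1+\rho_\tau}{1-\rho_\tau}<\kappa\le\frac{1+5\rho_\tau}{1-\rho_\tau}$.*

Over this range of costs, the correlation between the first and last visits determines the design (Appendix A.4).

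#### 3.2.2 LDD

Here we allow any variogram of the form

$$
g(h)=g_0(h)+\tfrac12\sigma_{b_1}^2h^2,\qquad g_0\text{ concave},\quad\sigma_{b_1}^2\ge0.\tag{3.4}
$$

This class contains CS, DEX, RS, Brownian motion and all their sums. Let $S_*=\tau^2/\{2g(\tau)\}$ be the slope information from visits at $0$ and $\tau$. Let $q\in(0,1]$ be the probability of completing follow-up, and put

$$
G(r)=\frac{(r+1)(r+2)}{6r}.
$$

**Theorem 4.** *(a) For every variogram (3.4) and every $r\ge1$, $S(r;\tau/r)\le G(r)S_*$, with equality under CS. Hence, without dropout, a value $r>1$ improves on $r=1$ only if $\kappa>5$ and $r>2(\kappa+1)/(\kappa-5)$.*

*(b) The choice $r=1$ is optimal for every variogram (3.4) and every dropout distribution with completion probability $q$ if and only if*

$$
\kappa\le\min\Big\{5q,\ \frac{q^2}{1-q}\Big\},
$$

*where the second term is infinite for $q=1$.*

The proof is in Appendix A.5. The two terms are equal at $q=5/6$. When fewer than one sixth of participants are lost, the extreme case is CS with many visits. When more are lost, it is a dominant random slope with one extra visit at mid-study, which recovers information from those who later leave.

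Without dropout, the threshold five also survives the addition of an integrated Ornstein–Uhlenbeck process or a fractional Brownian motion of any index (Appendix A.5.3). Some shape condition is nevertheless needed. Take the nonnegative, decreasing correlation $R(h)=(1-\eta)\cos\{\pi h/(2\tau)\}$ for $0<h\le\tau$. Since $\sin(\pi/4)\ne3\sin(\pi/12)$, four visits admit an unbiased antisymmetric slope estimator that cancels the sinusoid. Its variance is $O(\eta)$, so for any $\kappa$ the choice $r=3$ beats $r=1$ when $\eta$ is small.

When entry times vary, the full model also uses cross-sectional information. By (2.1), its share of $I(1)$ is

$$
\omega=\frac{4V^*(1-\rho_\tau)}{\tau^2(1+\rho_\tau)+4V^*(1-\rho_\tau)}.
$$

**Theorem 5.** *In the full LDD model without dropout, $r=1$ is optimal for every convex nonincreasing $R$ with a given $\rho_\tau$ if and only if*

$$
\frac1{\kappa+1}\ge\sup_{r\ge2}\left\{(1-\omega)\frac{r-2}{6r}+\omega\,\frac{1-\rho_\tau}{2(1+r\rho_\tau)}\right\}.\tag{3.5}
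$$

*In particular, $\kappa\le5$ suffices for every $V(t_0)$ if and only if $\rho_\tau\ge2/5$.*

BS found numerically that $r_{opt}$ can exceed one when $\kappa<5$ and $V(t_0)>0$. Under CS and DEX this can happen only if $\rho_\tau<0.4$ (Appendix A.6).

### 3.3 Unequally spaced measurements

For $0<\delta\le1$, call a schedule $0=t_0<\dots<t_r=\tau$, in time since entry, *$\delta$-regular* if all its gaps are at least $\delta\tau/r$. Equal spacing is the case $\delta=1$. The slope information $S$ of a schedule is defined as in section 2. Put $\lambda(\delta)=(3-3\delta+\delta^2)/6$.

**Theorem 6.** *For every variogram (3.4) and every $\delta$-regular schedule, $S\le\{1+(r-1)\lambda(\delta)\}S_*$. Under LDD without dropout, the two-visit design is optimal among all $\delta$-regular schedules, for all variograms (3.4), if and only if*

$$
\kappa\le\frac{3+3\delta-\delta^2}{3-3\delta+\delta^2}.\tag{3.6}
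$$

The threshold is $5$ at $\delta=1$ and $17/7$ at $\delta=1/2$, and it tends to $1$ as $\delta\to0$ (Appendix A.7). This quantifies the observation of Winkens et al. (2005) that, under CS, measurements are best added at the end of a study.

## 4 Illustrative Example

BS fitted a DEX model with $\rho=0.896$ and $\theta=0.18$ to lung function data, with $s=3$ years, $\tau=18$ years and $V(t_0)=100$. We take $\rho_{e,t_0}=0$.

For CMD at fixed $s$, the partial autocorrelations are $\phi_1\approx0.875$ and $\phi_2\approx0.401$. Without dropout, (3.1) gives $\kappa_0\approx15.0$ and $\kappa_1\approx36.3$. A cross-sectional study is optimal below the first value, and one repeated measure is optimal between the two. This agrees with the optima BS computed at $\kappa=5$ and $\kappa=20$.

For LDD at fixed $\tau$, we have $\rho_\tau\approx0.831$ and $\omega\approx0.102$. The supremum in (3.5) is $(1-\omega)/6$, so two visits are optimal up to $\kappa\approx5.68$ for every convex nonincreasing correlation with this $\rho_\tau$. For the analysis of changes, Theorem 4 needs no estimates of covariance parameters. Its thresholds for losses of 0%, 10%, 20% and 30% are $5$, $4.5$, $3.2$ and about $1.63$.

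## 5 Conclusions

Compound symmetry is an extreme case of the allocation problem. At a fixed interval and a given correlation between adjacent visits, it calls for the fewest repeated measures under CMD. At a fixed follow-up period, it gives the largest relative gain from extra visits under LDD. A two-visit design justified by the factor five is therefore robust to the form of the covariance. It is much less robust to dropout and to freedom in placing visits, and Theorems 4 and 6 measure both effects exactly.

Our results assume linear mean trajectories and dropout that is completely at random. We have not treated CMD with exposure correlated with entry time, or the full LDD model with dropout. The monotonicity of $r_{opt}$ in $\rho$ that BS observed under DEX at fixed $\tau$ is also not proved here.

## Appendix

### A.1 Two classical tools

#### A.1.1 Adding one measurement

The identities in this subsection are standard (Grenander & Szegő 1958). Let $R_h=R_{-h}$ be a sequence with positive definite Toeplitz matrices, and fix $n\ge1$. The prediction coefficients $b_1,\dots,b_n$ are the unique solution of

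$$
R_v=\sum_{u=1}^nb_uR_{v-u},\qquad v=1,\dots,n,\tag{A.1}
$$

and $\phi_n=b_n$. Put $\varepsilon=1-\sum b_u$, $\nu=R_0-\sum b_uR_u>0$ and $A=(1,-b_1,\dots,-b_n)'$, indexed by $0,\dots,n$.

Let $\Sigma=(R_{u-v})_{u,v=0}^n$ and $y=\Sigma^{-1}\mathbf 1$. Let $(x_1,\dots,x_n)$ be the corresponding vector for the indices $1,\dots,n$, and set $x_0=0$. Then $\mathbf 1'y=M(n)$ and $\mathbf 1'x=M(n-1)$. By (A.1), $\Sigma A=(\nu,0,\dots,0)'$ and $\Sigma x=(1-\varepsilon,1,\dots,1)'$. Hence

$$
y=x+(\varepsilon/\nu)A.\tag{A.2}
$$

The Durbin–Levinson recursion (Brockwell & Davis 1991, Proposition 5.2.1) gives $\varepsilon=\prod_{i\le n}(1-\phi_i)$ and $\nu=R_0\prod_{i\le n}(1-\phi_i^2)$, with $|\phi_i|<1$. So $\varepsilon>0$ and

$$
M(n)-M(n-1)=\frac{\varepsilon^2}{\nu}=\frac1{R_0}\prod_{i=1}^n\frac{1-\phi_i}{1+\phi_i}.\tag{A.3}
$$

#### A.1.2 Triangular components

The decomposition below is that of Pólya (1949). Bounds for an estimated mean under convex correlation, such as (A.5), go back to Hájek (1956).

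Fix times $0=t_0<\dots<t_r=T$ and a concave variogram $g$. Interpolate $g$ linearly between zero and the distinct lags $|t_i-t_j|$. The interpolant has nonnegative, nonincreasing slopes. At all these lags, therefore,

$$
g(h)=\sum_ac_ag_a(h),\qquad g_a(h)=\min(h/a,1),\qquad c_a\ge0,\tag{A.4}
$$

where $a$ ranges over the positive lags.

Let $U$ be uniform on $[0,1)$, and put $J_j=\lfloor t_j/a+U\rfloor$ and $J=J_r$. Then $J_0=0$, $\mathbb EJ_j=t_j/a$ and $P(J_i=J_j)=(1-|t_i-t_j|/a)_+$. Let the $Z_\ell$ be independent standard normal variables, independent of $U$. The variables $e_j=Z_{J_j}$ have unit variance and variogram $g_a$. For any weights,

$$
\mathrm{Var}\sum_jw_je_j=\mathbb E\sum_{\ell\in O}\bar w_\ell^{\,2},\qquad \bar w_\ell=\sum_{j:J_j=\ell}w_j,\qquad O=\{J_0,\dots,J_r\}.
$$

The set $O$ has at most $\min(r+1,J+1)$ elements. If $\sum w_j=1$, the Cauchy–Schwarz and Jensen inequalities give

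$$
\mathrm{Var}\sum_jw_je_j\ge\max\Big\{\frac1{r+1},\ \frac a{T+a}\Big\}.\tag{A.5}
$$

### A.2 Proof of Theorem 1

#### A.2.1 Proof that the prediction coefficients are nonnegative

We use the known connection between covariances and Green functions of killed random walks (see Dellacherie et al. 2014).

Since $R_1<1$, the measure $\mu$ has mass on $[0,1)$, so the Toeplitz matrices are positive definite. The solution of (A.1) is continuous in $R_0,\dots,R_n$. We may therefore assume that $\mu$ has an atom $\eta>0$ at zero and is otherwise supported on $m$ points $z_i\in(0,1)$. Then

$$
\sum_{h\in\mathbb Z}R_he^{ih\xi}=f(\cos\xi),\qquad f(u)=\eta+\sum_{i=1}^m\frac{c_i}{u_i-u},\qquad c_i>0,\quad u_i=\frac{1+z_i^2}{2z_i}>1.
$$

The function $f$ has one zero between each pair of adjacent poles and one beyond the last pole. These $m$ points $u_i'>1$ are all its zeros, and $f'(u_i')>0$. Partial fractions give

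$$
\frac{\eta}{f(u)}=1-\sum_{i=1}^m\frac{c_i'}{u_i'-u},\qquad c_i'>0.
$$

Each function $1/(u_i'-\cos\xi)$ has positive Fourier coefficients. Thus $\eta/f(\cos\xi)=1-\sum_hp_he^{ih\xi}$ with $p_h\ge0$ and $\sum p_h=1-\eta/f(1)<1$. It follows that $R=\eta\sum_{j\ge0}p^{*j}$.

So $R_{v-u}/\eta$ is the expected number of visits to $v$ by a killed random walk started at $u$. Start the walk at zero and condition on its first entrance to $\{1,\dots,n\}$. This shows that the entrance probabilities solve (A.1). Hence $b_u\ge0$ for all $u$, and in particular $\phi_n\ge0$.

#### A.2.2 Proof of (a)

By (A.3), $I(r)=\sum_{j=0}^rq_jd_j$. Thus $\mathrm{Eff}(r+1)$ is a weighted mean of $\mathrm{Eff}(r)$ and $d_{r+1}$ with positive weights. It exceeds $\mathrm{Eff}(r)$ exactly when $d_{r+1}>\mathrm{Eff}(r)$, that is, when $\kappa>\kappa_r$.

Since $\phi_j\ge0$, the $d_j$ are nonincreasing. Every summand in (3.1) is therefore nonnegative, nondecreasing in $r$ and nondecreasing in $q_j$. This proves (a).

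#### A.2.3 Proof that long lags carry an increasing share of the variance

This is the main step. Use the notation of A.1.1, with $R$ completely monotone. For $1\le H\le n$, put $W_h=R_h\mathbb 1\{|h|\ge H\}$, and let $W$ also denote the matrix $(W_{u-v})_{u,v=0}^n$. We claim that

$$
\frac{y'Wy}{M(n)}\ge\frac{x'Wx}{M(n-1)}.\tag{A.6}
$$

Both sides are unchanged when $R$ is multiplied by a positive constant, so we take $\nu=1$. Define

$$
B(v)=\sum_{u=n+1-v}^nb_u\quad(1\le v\le n),\qquad B(v)=0\quad(v\le0).
$$

By A.2.1, $B$ is nonnegative and nondecreasing, and $B(n)=1-\varepsilon$. For $0\le u\le n$ put

$$
P(u)=\sum_{v=0}^uA_v=\varepsilon+B(n-u),\qquad
F(u)=\varepsilon\sum_{h=1}^{n-u}W_h+\sum_{v=1}^nW_{v-u}B(v),
$$

and set $P(-1)=0$. We show that $2\varepsilon F(0)$ lies between the old ratio in (A.6) and the ratio of the increments.

*Step 1: the weights.* The vectors $y$ and $(x_1,\dots,x_n)$ are invariant under reversal. Reversing (A.2) gives $y_u=x_{u+1}+\varepsilon A_{n-u}$ for $u<n$. Comparing with (A.2) gives $x_{u+1}-x_u=\varepsilon(A_u-A_{n-u})$. Summing from $x_0=0$, we obtain

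$$
x_u=\varepsilon\{P(u-1)+B(u)\},\qquad y_u=\varepsilon\{P(u)+B(u)\},\qquad0\le u\le n.\tag{A.7}
$$

*Step 2: the increment.* We have $y'Wy-x'Wx=\varepsilon A'W(x+y)$. Because $A_u=P(u)-P(u-1)$,

$$
\begin{aligned}
&A_u\{P(u+h)+P(u+h-1)\}+A_{u+h}\{P(u)+P(u-1)\}\\
&\qquad=2\{P(u)P(u+h)-P(u-1)P(u+h-1)\}.
\end{aligned}
$$

The sum over $u=0,\dots,n-h$ telescopes to $2P(n-h)P(n)=2\varepsilon\{\varepsilon+B(h)\}$. Also $F(0)=\sum_{h=H}^nR_h\{\varepsilon+B(h)\}$. Viewing $B$ as a vector indexed by $0,\dots,n$, we find from (A.7) that

$$
y'Wy-x'Wx=2\varepsilon^2\{\varepsilon F(0)+A'WB\}.
$$

By (A.1),

$$
A'WB=\sum_{u=1}^nb_u\sum_{v=1}^nB(v)R_{v-u}\big[\mathbb 1\{v\ge H\}-\mathbb 1\{|v-u|\ge H\}\big].
$$

Fix $u$. The bracket is negative only if $1\le v<H$ and $u-v\ge H$. For such a $v$, the index $v'=u-v$ satisfies $H\le v'\le n$ and $|v'-u|=v<H$, so its bracket is $+1$. Since $v'>v$ and $R_h$ is nonincreasing for $h\ge0$, we have $B(v')R_v\ge B(v)R_{v'}$. The map $v\mapsto v'$ is injective, so each negative term is offset by its own positive term. Thus $A'WB\ge0$, and by (A.3),

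$$
y'Wy-x'Wx\ge2\varepsilon F(0)\{M(n)-M(n-1)\}.\tag{A.8}
$$

*Step 3: $F(u)\le F(0)$.* Define $F^0$ like $F$, with $R$ in place of $W$. For $1\le u\le n$, summation by parts and (A.1) give

$$
F^0(u)-F^0(u-1)=-\{\varepsilon+B(n)\}R_{n+1-u}+\sum_{v=1}^nb_{n+1-v}R_{v-u}=0.
$$

So $F^0$ is constant. For $0\le u\le n-H+1$,

$$
F^0(u)-F(u)=\varepsilon\sum_{h=1}^{H-1}R_h+\sum_{|h|<H}R_hB(u+h).
$$

This is nondecreasing in $u$, so $F(u)\le F(0)$ in this range.

For larger $u$ we have $F(u)=\sum_{h=H}^nR_hB(u-h)\le F(n)$. Moreover,

$$
F(0)-F(n)=\sum_{h=H}^nR_hD(h),\qquad D(h)=\varepsilon+B(h)-B(n-h),
$$

and $D$ is nondecreasing. The identity $F^0(0)=F^0(n)$ says that $\sum_{h=1}^nR_hD(h)=R_0B(n)\ge0$. If $D(H)\ge0$, all terms with $h\ge H$ are nonnegative. If $D(H)<0$, all terms with $h<H$ are negative, and removing them leaves a nonnegative sum. In both cases $F(n)\le F(0)$.

*Step 4: conclusion.* By (A.7), $x_v=\varepsilon\{\varepsilon+B(v)+B(n+1-v)\}\ge0$ for $1\le v\le n$. Therefore

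$$
(Wx)_u=\varepsilon\{F(u)+F(n+1-u)\}\le2\varepsilon F(0),\qquad1\le u\le n.
$$

It follows that $x'Wx\le2\varepsilon F(0)M(n-1)$. Together with (A.8), this proves (A.6).

#### A.2.4 Proof of (b)

For $0\le t\le1$, the sequence $R^{(t)}=(1-t)R+t\tilde R$ is completely monotone. Its derivative in $t$ is $\psi_hR^{(t)}_h$, where

$$
\psi_h=\frac{\zeta_h-1}{1-t+t\zeta_h},\qquad\zeta_h=\frac{\tilde R_h}{R_h}.
$$

Here $\psi_0=0$ and $\psi_h$ is nondecreasing in $h\ge0$. The derivative $\dot\Sigma$ of the covariance matrix is thus a combination of the matrices $W$ built from $R^{(t)}$ for $H=1,\dots,n$, with coefficients $\psi_H-\psi_{H-1}\ge0$. By (A.6),

$$
\frac{d}{dt}\log\frac{M(n)}{M(n-1)}=\frac{x'\dot\Sigma x}{M(n-1)}-\frac{y'\dot\Sigma y}{M(n)}\le0.
$$

This gives the first inequality in (3.2). For the second, write

$$
\kappa_r=\frac{\mathbb E\{M(K)/M(r)\}}{M(r+1)/M(r)-1}-\mathbb EK,
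$$

where $K\le r$ refers to the design with $r$ repeated measures. When $R$ is replaced by $\tilde R$, the numerator does not decrease and the positive denominator does not increase.

#### A.2.5 Proof of (c)

By A.2.2, it suffices to bound $\kappa_r$ without dropout. The sequence $R_h$ is convex and tends to zero. Hence $R_h=\sum_{a\ge1}c_a(1-h/a)_+$, with $c_a=a(R_{a-1}-2R_a+R_{a+1})\ge0$ and $\sum c_a=1$. Summing over $h$ gives

$$
m_1:=\sum ac_a=1+2\sum_{h\ge1}R_h,\qquad m_2:=\sum a^2c_a=1+6\sum_{h\ge1}hR_h.
$$

The sample mean gives the first inequality below, (A.5) the second, and Jensen's inequality the third:

$$
\frac{m_1}{r+1}\ge\frac1{M(r)}\ge\sum_a\frac{ac_a}{r+a}\ge\frac{m_1}{r+m_2/m_1}.
$$

Thus $M(r)/r\to1/m_1$. The increments $d_j$ are nonincreasing, so each is at least $1/m_1$. Therefore $\kappa_r=M(r)/d_{r+1}-r\le m_2/m_1$ for all $r$. ∎

### A.3 Proof of Theorem 2

The changes between visits have autocovariances $C_0=2g(s)$ and

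$$
C_h=g(hs+s)-2g(hs)+g(hs-s)\le0,\qquad h\ge1.
$$

Their covariance matrix is positive definite. Indeed, for $g_a$ with $a=ms$ it is, after reordering, $1/m$ times a direct sum of tridiagonal matrices with entries $(-1,2,-1)$, and (A.4) applies.

A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse (Berman & Plemmons 1994, chapter 6). The solution of (A.1) for the sequence $C$ is therefore nonpositive, and so are its partial autocorrelations $\phi_i^C$.

Each change has mean $s$ times the slope. Applying (A.3) to the changes gives

$$
\Delta_r:=S(r)-S(r-1)=\frac{s^2}{C_0}\prod_{i=1}^{r-1}\frac{1-\phi_i^C}{1+\phi_i^C},
$$

which is positive and nondecreasing. Since $I(r)=\sum_{j=1}^rq_j\Delta_j$ and $\kappa>0$, we have $\mathrm{Eff}(r)<\Delta_r\le\Delta_{r+1}$. As $\mathrm{Eff}(r+1)$ is a weighted mean of $\mathrm{Eff}(r)$ and $\Delta_{r+1}$, it exceeds $\mathrm{Eff}(r)$. ∎

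### A.4 Proof of Theorem 3

By (A.4), $R=\rho_\tau+\sum c_a(1-g_a)$ at the observed lags, with $\sum c_a=1-\rho_\tau$. By (A.5), any weights with sum one give variance at least $\rho_\tau+(1-\rho_\tau)/(r+1)$. This is (3.3). Equal weights attain the bound when $r=1$ and under CS.

So $\mathrm{Eff}(r)$ is at most its value under CS with correlation $\rho_\tau$, with equality at $r=0$ and $r=1$. The two constants in the theorem are $\kappa_0$ and $\kappa_1$ for that CS model. In the stated ranges its optimum is at $0$ and $1$ respectively, so the same is true for $R$. For every $\kappa>\kappa_0$ we have $\mathrm{Eff}(1)>\mathrm{Eff}(0)$. When $\rho_\tau=0$, the same conclusions follow directly from $\mathrm{Eff}(r)\le(r+1)/(\kappa+r)$. ∎

### A.5 Proof of Theorem 4

#### A.5.1 Proof of (a)

Take $\tau=1$, and call $S/S_*$ the *gain* of a schedule. The gain is at most $\Gamma$ exactly when

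$$
-\sum_{i,j}w_iw_jg(|t_i-t_j|)\ge\frac{2g(1)}{\Gamma}\quad\text{whenever}\quad\sum w_j=0,\ \sum w_jt_j=1.
$$

This condition is linear in $g$, so it can be checked on each component. A random slope contributes $\sigma_{b_1}^2$ to the variance for all admissible weights and has gain one. By (A.4), it remains to treat $g_a$ with $a\le1$, for which $S_*=1/2$.

Put $X=1/a$ and use the notation of A.1.2. Admissible weights satisfy $\sum_\ell\bar w_\ell=0$ and $\mathbb E\sum_\ell\bar w_\ell\,\ell=X$. Hence $\mathbb E\sum_\ell\bar w_\ell(\ell-J/2)=X$. The Cauchy–Schwarz inequality gives, for any schedule,

$$
\text{gain}\le\frac2{X^2}\,\mathbb E\sum_{\ell\in O}(\ell-J/2)^2\le\frac{\mathbb E\{J(J+1)(J+2)\}}{6X^2}.\tag{A.9}
$$

The second inequality extends the sum to all of $\{0,\dots,J\}$.

The variable $J$ has mean $X$ and takes only the values $\lfloor X\rfloor$ and $\lceil X\rceil$. For integer $X$, the right side of (A.9) is $G(X)$. For $1\le X\le2$, the expectation is $18X-12$. In general, the second and third central moments of $J$ are at most $1/4$, so the expectation is at most $X(X+1)(X+2)+(3X+4)/4$. Therefore

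$$
\text{gain}\le\frac{3X-2}{X^2}\le\frac98\quad(1\le X\le2),\qquad\text{gain}\le\frac{X+5}6\quad(X\ge2).\tag{A.10}
$$

With equal spacing, $X=r/m$ for some $m\in\{1,\dots,r\}$. If $m=1$, the bound is $G(r)$. Otherwise $X\le r/2$, and there are three cases.

- For $r=2$, we have $X=1$ and the bound is $1=G(2)$.
- For $r=3$, we have $X\in\{1,3/2\}$ and the bound is at most $10/9=G(3)$.
- For $r\ge4$, both bounds in (A.10) are at most $(r+3)/6<G(r)$.

Under CS, the gain of any schedule is $2\sum(t_j-\bar t)^2$, which is $G(r)$ for equal spacing. Finally, $G(r)-1=(r-1)(r-2)/(6r)$. For $r>1$, the inequality $G(r)>(\kappa+r)/(\kappa+1)$ is thus equivalent to $(\kappa-5)r>2(\kappa+1)$.

#### A.5.2 Proof of (b)

*Sufficiency.* Put $c=1+\kappa/q$, so that $\mathrm{Eff}(1)=S_*/c$. The condition $\kappa\le5q$ gives $c\le6$. Fix $r\ge2$ and $s=\tau/r$.

Under (3.4), $g(h)/h^2$ is nonincreasing. Applying (a) on $[0,ms]$ gives, for $1\le m\le r$,

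$$
S(m;s)\le G(m)\frac{(ms)^2}{2g(ms)}\le G(m)S_*.
$$

Since $c\le6$,

$$
c\,\frac{S(m;s)}{S_*}-m\le c+\frac{(m-1)(m-2)}m-m=c-1-\frac{2(m-1)}m.
$$

The left side is thus at most $c-2$ for $m=r$. It is at most $c-1$ for $m<r$, including $m=0$. Averaging over $K$ gives

$$
c\,\frac{I(r)}{S_*}-\mathbb EK\le c-1-q=\frac\kappa q-q\le\kappa,
$$

where the last step uses $\kappa(1-q)\le q^2$. Hence $\mathrm{Eff}(r)\le S_*/c$.

*Necessity.* Suppose $\kappa>5q$. Take CS and, for a given $r$, let all dropout occur between the last two visits. Then $I(r)\ge S(r-1;\tau/r)=S_*(r^2-1)/(6r)$, so

$$
\mathrm{Eff}(r)\ge\frac{S_*(r^2-1)}{6r(\kappa+r)}\longrightarrow\frac{S_*}6>\frac{qS_*}{\kappa+q}=\mathrm{Eff}(1).
$$

A large $r$, with its dropout distribution, is a counterexample.

Suppose instead that $\kappa(1-q)>q^2$. Take RS, let all dropout occur between $\tau/2$ and $\tau$, and let the within-subject variance tend to zero. Any two or more visits then give information tending to $1/\sigma_{b_1}^2$. Therefore

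$$
\frac{\mathrm{Eff}(2)}{\mathrm{Eff}(1)}\longrightarrow\frac{\kappa+q}{q(\kappa+1+q)}>1.\qquad∎
$$

#### A.5.3 Smoother components

Let $g(h)=\int_0^h(h-u)C(u)\,du$, where $C$ is nonnegative, convex, nonincreasing and integrable on $(0,1]$. This covers the integrated Ornstein–Uhlenbeck process and fractional Brownian motion of index above $1/2$. The other indices have concave variograms. By linearity, the threshold five without dropout is preserved if such a $g$ has gain at most $(r+5)/6$.

For $r\le2$, symmetry shows that the optimal weights use only the endpoints, so the gain is one. For $r\ge3$, write $C$ as a constant, which corresponds to a random slope, plus a mixture of the functions $(1-u/a)_+$ with $a\le1$.

For one such function, the residual has the variogram of the integral of $Z_{\lfloor u/a+U\rfloor}$. The error of an unbiased slope estimator is an integral of this process against a weight function with total mass one. The argument for (A.5) bounds its variance below by $a/(1+a)$. The two-visit variance is $a-a^2/3$. The gain is therefore at most $(1+a)(1-a/3)\le4/3\le(r+5)/6$.

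### A.6 Proof of Theorem 5

By (2.1), (3.3) and Theorem 4(a),

$$
\frac{I(r)}{I(1)}\le(1-\omega)G(r)+\omega\frac{(r+1)(1+\rho_\tau)}{2(1+r\rho_\tau)}
=1+(r-1)\left\{(1-\omega)\frac{r-2}{6r}+\omega\frac{1-\rho_\tau}{2(1+r\rho_\tau)}\right\}.
$$

Equality holds for every $r$ under CS. Since $\mathrm{Eff}(r)\le\mathrm{Eff}(1)$ exactly when $I(r)/I(1)\le1+(r-1)/(\kappa+1)$, condition (3.5) follows.

If $\rho_\tau\ge2/5$, both fractions in braces are at most $1/6$ for $r\ge2$. If $\rho_\tau<2/5$, the expression in braces exceeds $1/6$ at $r=2$ when $\omega$ is close to one. ∎

### A.7 Proof of Theorem 6

Take $\tau=1$ and $r\ge2$. As in A.5.1, it suffices to treat $g_a$ with $\delta/r\le a\le1$. The function $\lambda$ decreases on $(0,1]$, and $\lambda(1)=1/6$.

If $a\ge1/r$, then $X\le r$. By (A.10), the gain is at most $(r+5)/6\le1+(r-1)\lambda(\delta)$.

If $a<1/r$, then $J\ge r$. The set $O\subseteq\{0,\dots,J\}$ has at most $r+1$ elements, so

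$$
\sum_{\ell\in O}\Big(\ell-\frac J2\Big)^2\le\sum_{i=0}^r\Big(\frac J2-\Big\lfloor\frac i2\Big\rfloor\Big)^2\le\frac{(r+1)J^2}4-\frac{(r^2-1)J}4+\frac{r(r^2-1)}{12}.
$$

The last step is an equality for odd $r$. For even $r$, the right side exceeds the middle sum by $(J-r)/4$.

Insert this bound in (A.9), and use $\mathbb EJ=1/a$ and $\mathbb EJ^2\le a^{-2}+1/4$. This gives

$$
\text{gain}\le1+(r-1)\lambda(ra)-a\left\{\frac{r-1}2\Big(1-\frac{ra}3\Big)-\frac{(r+1)a}8\right\}.
$$

The expression in braces is at least $1/3-3/16>0$, and $\lambda(ra)\le\lambda(\delta)$. This proves the bound on $S$. Condition (3.6) is equivalent to $(\kappa+1)\lambda(\delta)\le1$, so it is sufficient.

For necessity, take CS and odd $r$. Place visits at $j\delta/r$ and $1-j\delta/r$ for $j=0,\dots,(r-1)/2$. This schedule is $\delta$-regular, and its gain is

$$
2\sum_j\Big(t_j-\frac12\Big)^2=\frac{r+1}2\left\{1-\frac{r-1}r\Big(\delta-\frac{\delta^2}3\Big)\right\}.
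$$

As $r\to\infty$, its efficiency relative to the two-visit design tends to $(\kappa+1)\lambda(\delta)$. This limit exceeds one when (3.6) fails. ∎
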